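\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\rmd}{\mathrm{d}}

\title{A short existence proof for the optimal kernel of the\\ positive semi-definite embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several dimensionality reduction methods obtain their coordinates from a kernel that solves an optimization problem. The positive semi-definite embedding of Fanuel, Aspeel, Delvenne and Suykens maximizes a trace over the positive nuclear operators whose kernel is bounded on the diagonal by a given function. Their main theorem states that the maximum is attained. We prove it with one weak limit in a Hilbert space, Parseval's identity and Fatou's lemma for series. The Banach--Saks theorem, the averaging of kernels and the Hardy--Littlewood maximal theorem are no longer needed, and the domain need not be a cube. Their out-of-sample formula is also derived in a few lines, without duality.
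\end{abstract}

\section{Introduction}

A common way to represent data in few dimensions is to use the eigenfunctions of a kernel as coordinates. In Diffusion Maps~\cite{CL}, this kernel is given by an explicit formula. Fanuel, Aspeel, Delvenne and Suykens~\cite{FADS} learn it instead from a semi-definite program that limits the length of each embedded point. On a continuous domain this program is infinite dimensional, and the existence of a solution is the main theorem of their paper~\cite[Theorem~1]{FADS}.

The difficulty is that the constraint is imposed on the diagonal, which is a null set, so that convergence of kernels in $L^2$ seems to say nothing about it. We observe that the integral of the diagonal over any set is a series of non-negative matrix coefficients of the operator. An upper bound on such a series survives a weak limit, and the theorem follows.

\subsection{Notations}
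Throughout, $(X,\mu)$ is a measure space such that the real Hilbert space $L^2(X)$ is separable. The case treated in~\cite{FADS} is a cube $[-c,c]^p$ with the Lebesgue measure. For a measurable $E\subset X$, we view $L^2(E)$ as the closed subspace of functions vanishing outside $E$. We call an operator $B$ \emph{psd}, and write $B\succeq 0$, if it is self-adjoint and $\langle f,Bf\rangle\geq 0$ for all $f$. The set of self-adjoint nuclear operators on $L^2(X)$ is $\mathcal{S}$, and $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm. Orthonormal families may be finite or empty. Finally, $[n]=\{1,\dots,n\}$.

\subsection{Setting and outline of the main results}

\paragraph{Mercer kernels}
Let $B$ be a compact \emph{psd} operator. Let $\lambda_\ell>0$ be its non-zero eigenvalues, repeated according to multiplicity, and let $\phi_\ell:X\to\mathbb{R}$ be associated orthonormal eigenfunctions. We set
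\[
\rho_B(x)=\sum_\ell \lambda_\ell\,\phi_\ell(x)^2\in[0,\infty].
\]
Integrating term by term gives $\int_X\rho_B\,\rmd\mu=\sum_\ell\lambda_\ell=\Tr(B)$, so that $B$ is nuclear exactly when $\rho_B$ is integrable. In that case $\rho_B$ becomes finite everywhere once all the $\phi_\ell$ are set to zero on a null set. By the Cauchy--Schwarz inequality, the series
\begin{equation}
b_M(x,y)=\sum_\ell\lambda_\ell\,\phi_\ell(x)\phi_\ell(y)\label{eq:Mercer}
\end{equation}
then converges for all $x,y\in X$. An everywhere convergent series of this form is called a \emph{Mercer kernel} of $B$, and its diagonal is $\rho_B$. This agrees with the definition in~\cite{FADS}; see Appendix~\ref{app:Mercer}.

\paragraph{Variational problem}
Given a self-adjoint operator $\bar A$ and a function $d\geq 0$, the problem of~\cite{FADS} reads
\begin{equation}
\sup_{B\in\mathcal{S}}\Tr(\bar AB)\quad\text{subject to}\quad B\succeq 0\ \text{ and }\ b_M(x,x)\leq d(x)\ \text{ almost everywhere}.\tag{VP}\label{eq:VP}
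\end{equation}
Theorem~\ref{thm:existence} below states that the supremum is attained when $\bar A$ is Hilbert--Schmidt and $d$ is integrable. It contains \cite[Theorem~1]{FADS}, where $X$ is a cube, $\bar A$ is nuclear, and $d$ is also continuous and strictly positive.

\paragraph{Out-of-sample extension}
The second main result of~\cite{FADS} extends the embedding of a finite sample to new points. We recover it as Theorem~\ref{thm:oos} by moving one embedded point. The two proofs are independent. The statistical analysis of a kernelized variant in \cite[Section~4]{FADS} concerns a different problem and is not considered here.

\subsection{Outline}
Section~\ref{sec:vp} contains the existence proof, and Section~\ref{sec:oos} treats the out-of-sample formula. Section~\ref{sec:related} compares these arguments with the original ones and identifies the sources of their ingredients. The textbook facts that we use are stated in the appendix.

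\section{Solution of the variational problem}\label{sec:vp}

\begin{theorem}[Existence of a maximizer]\label{thm:existence}
Let $\bar A$ be a self-adjoint Hilbert--Schmidt operator on $L^2(X)$ and let $d:X\to[0,\infty)$ be integrable. Then the supremum in~\eqref{eq:VP} is attained by a psd nuclear operator $B_\star$, which has a Mercer kernel satisfying $b^\star_M(x,x)\leq d(x)$ for every $x\in X$.
\end{theorem}

The only preparation is an identity that expresses the diagonal through the operator.

\subsection{Integrating the diagonal over a set}

\begin{lemma}\label{lem:local}
Let $B$ be a compact psd operator, let $E\subset X$ be measurable, and let $(e_j)$ be an orthonormal basis of $L^2(E)$. Then
\begin{equation}
\int_E\rho_B\,\rmd\mu=\sum_j\langle e_j,Be_j\rangle\quad\text{in }[0,\infty].\label{eq:local}
\end{equation}
\end{lemma}

\begin{proof}
All terms below are non-negative, so sums and integrals can be exchanged. Parseval's identity in $L^2(E)$ gives
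\[
\int_E\rho_B\,\rmd\mu=\sum_\ell\lambda_\ell\int_E\phi_\ell^2\,\rmd\mu=\sum_\ell\lambda_\ell\sum_j\langle e_j,\phi_\ell\rangle^2=\sum_j\langle e_j,Be_j\rangle.\qedhere
\]
\end{proof}

In particular, the diagonals of two Mercer kernels of the same nuclear operator have the same integral over every measurable set, and hence agree almost everywhere. The constraint in~\eqref{eq:VP} therefore means $\rho_B\leq d$ almost everywhere, whichever eigenfunctions are chosen.

\subsection{Main part of the proof of Theorem~\ref{thm:existence}}

We take a weak limit of a maximizing sequence and apply~\eqref{eq:local} to the set where this limit violates the constraint.

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
(Weak limit.) The zero operator is feasible, and every feasible $B$ satisfies $\|B\|_{HS}\leq\Tr(B)\leq\int_X d\,\rmd\mu$. Hence some maximizing sequence $(B_k)$ converges weakly to an operator $B_\star$ in the Hilbert space of Hilbert--Schmidt operators. Pairing with $\bar A$ and with rank one operators, we get
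\[
\Tr(\bar AB_k)\to\Tr(\bar AB_\star)\qquad\text{and}\qquad\langle f,B_kg\rangle\to\langle f,B_\star g\rangle\quad\text{for all }f,g\in L^2(X).
\]
Thus $\Tr(\bar AB_\star)$ equals the supremum, and the compact operator $B_\star$ is \emph{psd}.

(Bounding the diagonal.) Let $E=\{x\in X:\rho_{B_\star}(x)>d(x)\}$ and let $(e_j)$ be an orthonormal basis of $L^2(E)$. By Lemma~\ref{lem:local} and Fatou's lemma for series,
\begin{equation}
\int_E\rho_{B_\star}\,\rmd\mu=\sum_j\lim_{k}\,\langle e_j,B_ke_j\rangle\leq\liminf_{k}\sum_j\langle e_j,B_ke_j\rangle=\liminf_{k}\int_E\rho_{B_k}\,\rmd\mu\leq\int_E d\,\rmd\mu.\label{eq:Fatou}
\end{equation}
The last integral is finite and $\rho_{B_\star}>d$ on $E$, so $\mu(E)=0$. After setting the eigenfunctions of $B_\star$ to zero on $E$, we have $\rho_{B_\star}\leq d$ everywhere. Hence $B_\star$ is nuclear, and~\eqref{eq:Mercer} is the required Mercer kernel.
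\end{proof}

The first inequality in~\eqref{eq:Fatou} cannot be replaced by an equality for general sets. On $[-\pi,\pi]$, the \emph{psd} operators with kernels $\cos(k(x-y))$ all have diagonal $1$ and converge weakly to zero. The diagonal can thus lose mass in the limit, which is harmless for an upper bound.

\section{Discrete problem and out-of-sample extension}\label{sec:oos}

Consider points $x_1,\dots,x_n\in\mathbb{R}^p$, a function $d:\mathbb{R}^p\to(0,\infty)$, and a symmetric $n\times n$ matrix $\bar{\mathbf{A}}$ with strictly positive diagonal. The discrete version of~\eqref{eq:VP} is
\begin{equation}
\max_{\mathbf{B}\succeq 0}\Tr(\bar{\mathbf{A}}\mathbf{B})\quad\text{subject to}\quad\mathbf{B}_{ii}\leq d(x_i)\ \text{ for all }i\in[n].\tag{SDP}\label{eq:SDP}
\end{equation}
Let $\mathbf{B}_\star$ be a solution and let $r$ be its rank. We have $r\geq 1$, because the diagonal matrix with entries $d(x_i)$ has a positive objective value. Write $\mathbf{B}_\star=\bm{\Xi}\bm{\Xi}^\top$, where the columns of $\bm{\Xi}\in\mathbb{R}^{n\times r}$ are orthogonal eigenvectors whose squared norms are the non-zero eigenvalues. The $i$-th row $\bm{\xi}_i\in\mathbb{R}^r$ of $\bm{\Xi}$ is the embedding of $x_i$.

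Let $\bar{\bm{a}}:\mathbb{R}^p\to\mathbb{R}^n$ be a map sending each $x_i$ to the $i$-th column of $\bar{\mathbf{A}}$. The normalized Nystr\"om extension of~\cite{FADS} is
\[
\bm{\xi}_e(x)=\sqrt{d(x)}\,\frac{\bm{g}(x)}{\|\bm{g}(x)\|_2}\qquad\text{with}\qquad\bm{g}(x)=\bm{\Xi}^\top\bar{\bm{a}}(x).
\]
It is defined when $\bm{g}(x)\neq 0$, or equivalently when $\mathbf{B}_\star\bar{\bm{a}}(x)\neq 0$.

\begin{theorem}[Out-of-sample extension]\label{thm:oos}
With these notations:
\begin{itemize}
\item[(i)] for all $i\in[n]$, the extension is defined at $x_i$ and $\bm{\xi}_e(x_i)=\bm{\xi}_i$;
\item[(ii)] if $\bar{\bm{a}}$ is real analytic, then $\bm{\xi}_e$ is defined almost everywhere on $\mathbb{R}^p$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Replace $\bm{\xi}_i$ by another point $\bm{u}$ of the ball $\|\bm{u}\|_2^2\leq d(x_i)$. The Gram matrix remains feasible, and the objective $\sum_{j,k}\bar{\mathbf{A}}_{jk}\langle\bm{\xi}_j,\bm{\xi}_k\rangle$ changes by
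\[
2\langle\bm{u}-\bm{\xi}_i,\bm{g}(x_i)\rangle+\bar{\mathbf{A}}_{ii}\|\bm{u}-\bm{\xi}_i\|_2^2,
\]
which is at most zero by optimality. As $\bar{\mathbf{A}}_{ii}>0$, the vector $\bm{\xi}_i$ is the unique maximizer of $\langle\cdot,\bm{g}(x_i)\rangle$ on the ball. This forces $\bm{g}(x_i)\neq 0$ and $\bm{\xi}_i=\sqrt{d(x_i)}\,\bm{g}(x_i)/\|\bm{g}(x_i)\|_2$.

(ii) The function $\|\bm{g}\|_2^2$ is real analytic, and it is non-zero at $x_1$ by~(i). A real analytic function on $\mathbb{R}^p$ that is not identically zero vanishes only on a Lebesgue null set~\cite{Mityagin}.
\end{proof}

The hypotheses hold for the diffusion kernel of~\cite{FADS}, provided that the sample points do not all coincide (if they do, $\bar{\mathbf{A}}=0$). Indeed, with $k(x,y)=e^{-\|x-y\|_2^2/\sigma^2}$, $m(x)=\sum_jk(x,x_j)$ and $M=\sum_im(x_i)$, the choices made there are
\[
[\bar{\bm{a}}(x)]_j=\frac{k(x,x_j)-m(x)m(x_j)/M}{\sqrt{m(x)m(x_j)}},\qquad d(x)=\frac{M-m(x)^2}{M\,m(x)},
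\]
so that $\bar{\mathbf{A}}_{ii}=d(x_i)$. The map $\bar{\bm{a}}$ is analytic since $m>0$. The inequality $m(x)^2<M$ is the Cauchy--Schwarz inequality for $k(x,\cdot)$ and $\sum_jk(x_j,\cdot)$ in the reproducing kernel Hilbert space of $k$. It is strict because Gaussians with distinct centres are linearly independent.

\section{Related work}\label{sec:related}

\paragraph{The original existence proof}
The only earlier proof of the existence theorem known to us is that of \cite[Section~2]{FADS}. It extracts three successive subsequences. The first converges weak$^*$ among nuclear operators, by the Banach--Alaoglu theorem. The second has Ces\`aro means converging in $L^2(X\times X)$, by the Banach--Saks theorem. Along the third these means converge almost everywhere, which bounds the limiting kernel by $\sqrt{d(x)d(y)}$ outside a null set. This bound is then carried to the diagonal by Brislawn's averaging over small cubes~\cite{Brislawn}, which rests on the Lebesgue differentiation theorem and the Hardy--Littlewood maximal theorem.

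Our first step is a Hilbert space version of theirs, including the use of rank one operators to obtain positivity. All the later steps are replaced by the two lines~\eqref{eq:local} and~\eqref{eq:Fatou}. Since nothing is averaged, the geometry of $X$ plays no role.

\paragraph{Traces and densities}
The ingredients of these two lines are classical. Identity~\eqref{eq:local} is the usual description of the density of a quantum state by traces against multiplication operators. Inequality~\eqref{eq:Fatou} is the Fatou property of the trace \cite[Theorem~2.7]{Simon}, applied to the compressions to $L^2(E)$. Weak limits of positive nuclear operators were combined with this property by Lieb \cite[Theorem~4.4]{Lieb} to minimize an energy under a prescribed density; see also~\cite{KLTH}. There the constraint is an equality, and a kinetic energy bound is used to prevent a loss of mass. Our contribution is to notice that the Fatou property, used on a single set, settles~\eqref{eq:VP}. Everywhere defined Mercer kernels of nuclear operators are due to Steinwart and Scovel \cite[Theorem~3.10]{SS}.

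\paragraph{Programs with diagonal constraints}
In~\cite{FADS}, Theorem~\ref{thm:oos}(i) is obtained from strong duality and a dual certificate, and the idea of using analyticity for~(ii) also comes from that paper. Optimizing one row of the Burer--Monteiro factorization~\cite{BM} in closed form is the basic step of the Mixing method of Wang, Chang and Kolter~\cite{WCK}. Our proof of~(i) applies this step at an optimum and keeps the diagonal term to exclude a zero denominator.

\section{Conclusions}

Integrated over sets, the diagonal constraint of~\eqref{eq:VP} becomes a family of upper bounds on non-negative series of matrix coefficients, and such bounds are stable under weak limits. This gives the optimal kernel without any pointwise convergence of kernels. The proof applies unchanged when $\mu$ is the distribution of the data, for instance a probability measure carried by a submanifold.

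\appendix
\section{Elements of operator theory}

\subsection{Standard facts}
We use the following textbook statements; see for instance~\cite{RS}.
\begin{itemize}
\item A compact \emph{psd} operator has an expansion $Bf=\sum_\ell\lambda_\ell\langle\phi_\ell,f\rangle\phi_\ell$ with $\lambda_\ell>0$ and $(\phi_\ell)$ orthonormal. It is nuclear if and only if $\Tr(B)=\sum_\ell\lambda_\ell$ is finite, and $\|B\|_{HS}=(\sum_\ell\lambda_\ell^2)^{1/2}\leq\Tr(B)$.
\item Nuclear operators are Hilbert--Schmidt. Hilbert--Schmidt operators are compact and form a Hilbert space for $\langle T,B\rangle_{HS}=\Tr(T^*B)$. For the rank one operator $Th=\langle g,h\rangle f$, this pairing equals $\langle f,Bg\rangle$.
\item Every bounded sequence in a Hilbert space has a weakly convergent subsequence.
\end{itemize}

\subsection{The definition of a Mercer kernel}\label{app:Mercer}
Besides the expansion~\eqref{eq:Mercer}, the definition used in~\cite{FADS} asks that $(\sqrt{\lambda_\ell}\phi_\ell)$ be an orthonormal basis of the reproducing kernel Hilbert space of $b_M$, and that $b_M$ represent $B$ by an everywhere defined integral. These properties are automatic, as we check for completeness.

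Put $\Phi(x)=(\sqrt{\lambda_\ell}\phi_\ell(x))_\ell\in\ell^2$, so that $b_M(x,y)=\langle\Phi(x),\Phi(y)\rangle_{\ell^2}$ is a measurable positive semi-definite kernel. For $c\in\ell^2$, the series $f_c=\sum_\ell c_\ell\sqrt{\lambda_\ell}\phi_\ell$ converges both pointwise and in $L^2(X)$. Since $\|f_c\|_{L^2}^2=\sum_\ell\lambda_\ell c_\ell^2$, the map $c\mapsto f_c$ is injective. Its range, with the inner product of $\ell^2$, is a separable Hilbert space with orthonormal basis $(\sqrt{\lambda_\ell}\phi_\ell)$. Its reproducing kernel is $b_M$, because $f_c(x)=\langle c,\Phi(x)\rangle_{\ell^2}$ and $f_{\Phi(x)}=b_M(x,\cdot)$. Finally, for all $x\in X$ and $f\in L^2(X)$,
\[
\int_Xb_M(x,y)f(y)\,\rmd\mu(y)=\langle f_{\Phi(x)},f\rangle=\sum_\ell\lambda_\ell\langle\phi_\ell,f\rangle\phi_\ell(x),
\]
and the right-hand side is a representative of $Bf$.

\end{document}
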